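# A Short Proof of the Arrival-Time Bounds for Stochastic Shortest-Path Problems and Real-Time Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time that a greedy agent needs to reach the goal of a Stochastic Shortest-Path problem while its cost estimates are improved by Value Iteration or by Real-Time Dynamic Programming. Bonet bounded the expectation of this time by constructing a submartingale. We give a short direct proof that covers both algorithms at once. Each visit to a state is charged to an interval of values of that state, and these intervals do not overlap. The resulting bound is slightly stronger than the original.

## 1. Introduction

In a Stochastic Shortest-Path (SSP) problem, an agent must drive a system with random transitions to a goal at least expected cost. Value Iteration and Real-Time Dynamic Programming (RTDP; Barto, Bradtke, & Singh, 1995) both start from an estimate $J$ of the optimal cost vector $J^*$ and improve it repeatedly. An agent that trusts the current estimate may go in circles for a long time, and one wants to know for how long.

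Bonet (n.d.) answered this question in his Theorems 4 and 8, which he identifies as the main results of his paper. For either algorithm, when $J$ is admissible and monotonic, the state $X_k$ of the agent and its arrival time $\tau$ at the goal $t$ satisfy

$$(k+1)\,P(X_k\neq t)\;\le\;E(\tau)\;\le\;\underline g^{-1}\Big(J^*(x)+\sum_{i=1}^n\big(J^*(i)-J(i)\big)\Big).\tag{1}$$

Here $x$ is the initial state and $\underline g$ is the least cost of a step. His proof, inspired by Koenig (2001), introduces an auxiliary sequence of vectors and compares it with the true iterates. It then defines a potential from that sequence, derives a recurrence for the potential, and shows that it is a submartingale.

We prove (1) under the same hypotheses without these constructions. We add up the update rule along the trajectory and sort the terms by state. The terms that belong to state $i$ are lengths of non-overlapping subintervals of $[J(i),J^*(i)]$, and the bound follows.

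Section 2 fixes the model and the algorithms. Section 3.1 contains the entire proof of (1), and the rest of Section 3 adds rates of convergence for the two algorithms. Section 4 compares the argument with earlier work.

## 2. Preliminaries

### 2.1 Stochastic Shortest-Path Problems

The states are $1,\dots,n$ and a goal $t$. Each state $i$ has a finite set $U(i)$ of controls. Control $u$ costs $g(i,u)$ and leads to $j$ with probability $p(i,u,j)$. The goal is absorbing and cost-free. Our assumptions are those of Bonet:

- **(A1)** Some stationary policy reaches $t$ almost surely from every state.
- **(A2)** $\underline g=\min\{g(i,u): i\ne t,\ u\in U(i)\}$ is positive.
- **(A3)** $p(i,u,i)=0$ whenever $i\neq t$.

A *vector* is a real function on the states that vanishes at $t$. Vectors are compared componentwise, and $\|\cdot\|$ is the sup norm. The operator

$$(TV)(i)=\min_{u\in U(i)}\Big\{g(i,u)+\sum_{j=1}^n p(i,u,j)V(j)\Big\}$$

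maps vectors to vectors and preserves order. A control that attains the minimum is *greedy* for $V$ at $i$. The only result we quote is Bellman's equation.

**Theorem 1 (Bertsekas & Tsitsiklis, 1991)** *Under A1 and A2, the optimal cost vector $J^*$ is finite and $TJ^*=J^*$.*

We write $\mathcal J$ for the set of vectors $J$ that are *admissible*, $0\le J\le J^*$, and *monotonic*, $J\le TJ$.

### 2.2 Value Iteration and Real-Time Dynamic Programming

Fix $x\neq t$ and $J\in\mathcal J$, and put $X_0=x$ and $V_0=J$. At time $k$ the agent takes a control $U_k$ that is greedy for $V_k$ at $X_k$, with ties broken by any rule. Given the past, the next state $X_{k+1}$ has distribution $p(X_k,U_k,\cdot)$. The vector $V_{k+1}$ is obtained from $V_k$ by replacing $V_k(i)$ with $(TV_k)(i)$

- at every state $i$, in the *Value Iteration process*;
- at $i=X_k$ only, in the *RTDP process*.

The states and controls are exactly those of the processes in Bonet's Theorems 4 and 8, respectively. His first process also carries an auxiliary vector $J_k$, which has no effect on the motion.

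Define the arrival time, the total cost and the visit probabilities by

$$\tau=\inf\{k>0:X_k=t\},\qquad C=\sum_{k\ge0}g(X_k,U_k),\qquad q_i=P(X_k=i\text{ for some }k).$$

## 3. Convergence Results

### 3.1 Arrival Time

Since $J(x)\le J^*(x)$ and $q_i\le1$, the following theorem contains (1).

**Theorem 2** *Assume A1–A3 and let $J\in\mathcal J$. For both processes and all $k\geq0$,*

$$\underline g\,(k+1)\,P(X_k\ne t)\;\le\;\underline g\,E(\tau)\;\le\;E(C)\;\le\;J(x)+\sum_{i=1}^n q_i\big(J^*(i)-J(i)\big).\tag{2}$$

**Proof:** The first inequality holds because $X_k\neq t$ implies $\tau\ge k+1$, and the second because $C\ge\underline g\,\tau$. We prove the third.

If $V_k\in\mathcal J$, then $V_k\le V_{k+1}\le TV_k\le TJ^*=J^*$ and $TV_k\le TV_{k+1}$, so $V_{k+1}\in\mathcal J$. Thus, putting $V_{-1}=J$,

$$J=V_{-1}=V_0\le V_1\le V_2\le\dots\le J^*.\tag{3}$$

In both processes $V_{k+1}(X_k)=g(X_k,U_k)+\sum_jp(X_k,U_k,j)V_k(j)$, and the last sum has the same expectation as $V_k(X_{k+1})$. Hence, for $N\ge1$,

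$$\begin{aligned}
E\sum_{k=0}^{N-1}g(X_k,U_k)&=E\sum_{k=0}^{N-1}\big[V_{k+1}(X_k)-V_k(X_{k+1})\big]\\
&\le J(x)+E\sum_{k=0}^{N-1}\big[V_{k+1}(X_k)-V_{k-1}(X_k)\big].
\end{aligned}\tag{4}$$

The second line shifts the subtracted terms by one place, using $V_{-1}(X_0)=J(x)$ and dropping $-V_{N-1}(X_N)\le0$.

Now fix a sample path. A visit to $t$ contributes nothing to the last sum. A visit to $i\neq t$ at time $k$ contributes the length of the interval $[V_{k-1}(i),V_{k+1}(i)]$, which lies in $[J(i),J^*(i)]$ by (3). By A3, any later visit to $i$ occurs at a time $l\ge k+2$, so its interval begins at $V_{l-1}(i)\ge V_{k+1}(i)$. The intervals of $i$ therefore do not overlap, and each visited state $i$ contributes at most $J^*(i)-J(i)$ in total. Take expectations and let $N\to\infty$. □

This completes the proof of Bonet's two theorems. The same argument shows what happens when a hypothesis is dropped.

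*Self-loops.* Without A3, apply the last paragraph of the proof separately to even and odd times. Then (2) holds with the sum over $i$ doubled.

*Non-monotonic heuristics.* For RTDP, $0\le J\le J^*$ is enough. Induction still gives $0\le V_k\le J^*$, so (4) holds. For consecutive visits $k<l$ to $i$ we have $V_{l-1}(i)=V_{k+1}(i)$. The contributions of $i$ therefore telescope to $V_N(i)-J(i)\le J^*(i)-J(i)$.

The bound on $E(C)$ can be attained with $J=0$. Let $r\ge1$ be an integer. From $x=1$ the agent may move to $t$ at cost $2r-1$, or to any of $2,\dots,n$ at cost 1. From each of those states it can only return to 1, at cost 1. Each round trip of RTDP raises a least value among $2,\dots,n$ by 2. If ties are broken against the move to $t$, each of these states is visited $r$ times, and $C=2r(n-1)+2r-1=\sum_iJ^*(i)$.

### 3.2 Value Iteration

Bonet uses (1) to conclude that a power of $T$ contracts ordered pairs in $\mathcal J$ (his Theorem 6). Expanding $T^kJ$, however, uses the greedy controls for $T^{k-1}J,\dots,J$, which is the reverse of their order in the process. We therefore give a direct argument, with explicit constants. Its device, comparing the cost of one step with the cost-to-go, is that of Lincoln and Rantzer (2006).

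**Theorem 3** *Assume A1 and A2, and let $B=\|J^*\|/\underline g\geq1$ and $\rho=1-1/B$. For all admissible $J,J'$ and all $k\ge1$ (with $0^0=1$),*

$$\|T^kJ'-T^kJ\|\le B\rho^{k-1}\|J'-J\|.$$

*In particular, the factor is at most $1/2$ when $k\ge1+B\ln(2B)$.*

**Proof:** Let $V_k=T^kJ$, $D_k=T^kJ'-V_k$ and $d=\|J'-J\|$. Then $0\le V_k\le J^*$. If $u$ is greedy for $V_k$ at $i\neq t$, then $g(i,u)\ge\underline g\ge V_{k+1}(i)/B$, and

$$D_{k+1}(i)\le\sum_jp(i,u,j)D_k(j),\qquad \sum_jp(i,u,j)V_k(j)=V_{k+1}(i)-g(i,u)\le\rho V_{k+1}(i).$$

Since $V_1(i)\ge\underline g$, the first relation gives $D_1(i)\le d\le(d/\underline g)V_1(i)$. By induction, the two relations give

$$D_k(i)\le(d/\underline g)\rho^{k-1}V_k(i)\le dB\rho^{k-1}.$$

Exchanging $J$ and $J'$ bounds $-D_k$. The last claim follows from $\rho\le e^{-1/B}$. □

Taking $J'=J^*$ shows that Value Iteration converges geometrically from every admissible vector.

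### 3.3 Real-Time Dynamic Programming

Now run successive RTDP trials from $x$, keeping the vector between trials. Let $H_0=J$, let $H_m$ be the vector after $m$ trials, and let $C_m$ be the cost of the trial that starts with $H_m$. Intervals from different trials do not overlap either, so the initial error is paid for only once.

**Corollary 4** *Assume A1–A3, let $J\in\mathcal J$, and put $\Delta=\sum_i(J^*(i)-J(i))$. For every $L\ge0$,*

$$\sum_{m=0}^{L}\big(E(C_m)-J^*(x)\big)\le\Delta,\qquad 0\le E\big(J^*(x)-H_L(x)\big)\le\frac{\Delta}{L+1}.$$

**Proof:** By Theorem 2 and its proof, every trial ends almost surely and every $H_m$ belongs to $\mathcal J$. In the trial that starts with $H_m$, the intervals of $i$ lie in $[H_m(i),H_{m+1}(i)]$. Applying (4) conditionally on the earlier trials and adding over $m$ gives

$$\sum_{m=0}^{L}E\big(C_m-H_m(x)\big)\le E\sum_{i=1}^n\big(H_{L+1}(i)-J(i)\big)\le\Delta.\tag{5}$$

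The first claim follows from $H_m\le J^*$.

Within a trial, Bellman's equation gives $E\,J^*(X_k)\le E\,g(X_k,U_k)+E\,J^*(X_{k+1})$. Since $E\,J^*(X_k)\to0$, summing over $k$ yields $J^*(x)\le E(C_m)$. Also $H_m\le H_L$ for $m\le L$. Each term on the left of (5) is thus at least $E(J^*(x)-H_L(x))$, which proves the second claim. □

## 4. Discussion

We have proved Bonet's two arrival-time bounds by a single argument. It uses three facts: the estimates increase between $J$ and $J^*$, the current state is updated, and the agent never stays in place before reaching the goal. We have not treated his Theorem 9 or his bounds for stationary greedy policies.

The closest earlier proof is Bonet's own, and the two share their starting point, the update rule. For RTDP, his potential $W_N$ equals the sum of brackets in the first line of (4). His proof maintains an exact expression for this sum in terms of the whole vector, which relies on only one entry changing per step. Value Iteration lacks that property, hence the auxiliary vectors and the comparison lemma. The interval argument needs no exact expression, and increases at other states do not affect it. This is why the auxiliary vectors, the lemma, the potential with its recurrence, and the separate treatment of RTDP can all be omitted.

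A journal article (Bonet, 2007) also analyzes Value Iteration through an associated stochastic process. We have seen only its abstract, so the comparison above is with the manuscript.

The principle that movement is paid for by increases of the heuristic is not ours. Worst-case bounds of the form $J(x)+\sum_i(J^*(i)-J(i))$ for Min-Max LRTA\* are due to Koenig and Simmons (1995) and Koenig (2001), who use an invariant of the whole vector. The loss of a factor of two with self-loops is also familiar from that literature.

Efroni, Merlis, Ghavamzadeh, and Mannor (2019) bound the regret of finite-horizon RTDP by telescoping along a trial and then collecting the updates by state. Inequality (4) is a telescoping of that kind, and Corollary 4 is an SSP analogue of their expected-regret bound. In their model the length of a trial is fixed and no entry is revisited within a trial, so the arrival-time question does not arise. Leclère (2026) carries their analysis to discounted problems with the policy frozen during each trial, and remarks that classical RTDP needs a separate argument for the timing of its updates. In our setting, the two-step intervals $[V_{k-1}(i),V_{k+1}(i)]$ handle that timing. Hansson and Wahlberg (2026) bound the arrival time of a policy that is greedy for a fixed vector, provided that its error is small relative to $\underline g$. Theorem 2 allows large errors because the vector changes.

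A natural next step is to estimate the visit probabilities $q_i$ for particular heuristics. This would turn (2) into a bound that does not grow with the number of irrelevant states.

## References

Barto, A., Bradtke, S., & Singh, S. (1995). Learning to act using real-time dynamic programming. *Artificial Intelligence*, *72*, 81–138.

Bertsekas, D., & Tsitsiklis, J. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, *16*(3), 580–595.

Bonet, B. (n.d.). New convergence results for stochastic shortest-path problems and real-time dynamic programming. Manuscript, Cognitive Systems Laboratory, University of California, Los Angeles.

Bonet, B. (2007). On the speed of convergence of value iteration on stochastic shortest-path problems. *Mathematics of Operations Research*, *32*(2), 365–373.

Efroni, Y., Merlis, N., Ghavamzadeh, M., & Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. In *Proceedings of NeurIPS 2019*. arXiv:1905.11527.

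Hansson, A., & Wahlberg, B. (2026). Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965.

Koenig, S. (2001). Minimax real-time heuristic search. *Artificial Intelligence*, *129*, 165–197.

Koenig, S., & Simmons, R. (1995). Real-time search in non-deterministic domains. In *Proceedings of IJCAI-95*, pp. 1660–1667.

Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Lincoln, B., & Rantzer, A. (2006). Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, *51*(8), 1249–1260.
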